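# Confidence Intervals for the Effects of Independent Shocks with Arbitrarily Heavy Tails

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A structural vector autoregression (VAR) with independent shocks is a model of the form

$$Y_t=\phi_1Y_{t-1}+\dots+\phi_pY_{t-p}+AS_t,\qquad 1\le t\le n, \tag{1.1}$$

where $Y_t\in\mathbb R^m$, $m\ge2$, the matrix $A$ is invertible, and the shocks $S_t=(S_t^{(1)},\dots,S_t^{(m)})^T$ are i.i.d. with independent components. The case $p=0$ is Independent Component Analysis (ICA). The quantities of interest are the impulse responses, that is, the effects of a unit change in $S_t^{(k)}$ on $Y_t,Y_{t+1},\dots$.

Davis and Ng [9] use (1.1) to measure the economic effects of disasters. Their disaster series has an estimated tail index of about one, which suggests an infinite variance and possibly an infinite mean. The theory behind their estimator of $A$ is due to Davis and Fernandes [7], who extend the distance covariance method of Matteson and Tsay [15]. That theory concerns consistency when all means are finite and at most one variance is infinite. It gives neither a rate nor a confidence interval. Even for the least squares estimates of the $\phi_j$, Davis and Ng find non-pivotal limits and describe the construction of correct intervals as intractable.

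Inference for (1.1) has been developed under moment conditions. See Lanne et al. [12] and Gouriéroux et al. [11] for likelihood methods, and Vianna [19] for a bootstrap that resamples the components separately. Martinoli et al. [14] recently obtained the limit law of the distance covariance estimator, assuming more than four moments.

We solve the estimation and inference problems assuming, about the tails, only that $\mathbb E\log^+|S_t|<\infty$. This is the usual condition for (1.1) to have a stationary solution. Any number of shocks may have infinite mean, and their tails need not be comparable or regularly varying. Put

$$N_k=\Big(\sum_{t=1}^n\big(S_t^{(k)}-\bar S^{(k)}\big)^2\Big)^{1/2}. \tag{1.2}$$

This is of order $\sqrt n$ under finite variance, and of order $n^{1/\alpha}$ under Pareto-like tails with index $\alpha\in(0,2)$. One procedure, which uses no information about the tails, has the following properties.

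1. It estimates the whole response function of shock $k$ with error $O_P(1/N_k)$, for every $k$. It also recovers the shocks with bounded total error: $\sum_{t\le n}|\hat S_t-S_t|^2=O_P(1)$.
2. Permuting the estimated shocks gives intervals, and bands over all horizons, of width $O_P(1/N_k)$. Their coverage is asymptotically exact under a regularity condition unrelated to tail weight. Without that condition they are valid after widening by an arbitrarily small multiple of $1/N_k$.
3. Under the same regularity condition, no estimator or valid interval can improve on the order $1/N_k$.

Several ingredients have precedents. Rates faster than $\sqrt n$ were found by Davis, Knight and Liu [8] for M-estimators in univariate autoregressions, and by Shereshevski et al. [18] for static mixtures of symmetric sources. The ordinary bootstrap can fail under infinite variance (Athreya [2]). Davis and Wu [10] repair it with smaller resamples. LePage and Podgórski [13] and Cavaliere et al. [4] use permutations in regression and in univariate linear processes; see also [3]. Our starting value combines the characteristic function criterion of Chen and Bickel [5] with the Gaussian damping of Anderson et al. [1]. Our last step uses $2\times2$ systems of the kind found in quasi-likelihood ICA [16]. From [5] and [7] we take the idea that sample second moments are useful normalizers even when population moments do not exist. The new element is a coupling of the estimator with its permuted versions that holds whether or not a limit distribution exists.

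Section 2 gives a regression theorem for designs built from the shocks. Section 3 defines the procedure and proves the three results. The longer proofs are in the Appendix.

## 2 Regression without Moments

**Notation** We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_1$ for the sum of absolute values, and $\mathbf e_k$ for a coordinate vector. Positive constants $c,C$ may change from line to line. The path of shock $k$ is $S^{(k)}\in\mathbb R^n$, and $S$ is the $n\times m$ array of all paths. On $\mathbb R^n$, $L$ is the cyclic lag, $(Lx)_t=x_{t-1}$ with indices modulo $n$. A vector is *centered* if its entries sum to zero.

Let $X_t=(Y_{t-1}^T,\dots,Y_{t-p}^T)^T$, $\Phi=(\phi_1,\dots,\phi_p)$ and $\theta=(\Phi,A)$. Then $X_{t+1}=FX_t+JAS_t$, where $F$ is the companion matrix and $J=(I,0,\dots,0)^T$. When $p=0$, all terms involving $X_t$ are dropped. With $a_k=A\mathbf e_k$ and $\Psi_h=J^TF^hJ$, the response function of shock $k$ is

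$$r_k(\theta)=(\Psi_ha_k)_{h\ge0}.$$

We regard it as an element of $\ell^1$, with norm $\|x\|_1=\sum_h|x_h|$.

The columns of $A$ are identified only up to scale and order. We fix a set $\Omega$, open among the invertible matrices with unit diagonal, in which no two members differ by rescaling and permuting columns. One example is given by the conditions $|\prod_kA_{\sigma(k)k}|<1$ for all permutations $\sigma\ne\mathrm{id}$. The representative of a matrix $M$ in $\Omega$, when it exists, is $[M]_\Omega$. Let $\Theta$ be the set of $\theta$ for which $A\in\Omega$ and $F$ has spectral radius less than one. The following is assumed throughout.

**Assumption A.**

(i) The $S_t$ are i.i.d. with $\mathbb E\log^+|S_t|<\infty$. Their components are independent and non-degenerate, and at most one is normal.

(ii) The parameter $\theta=\theta_n$ converges to some $\theta_\infty\in\Theta$. The initial value $X_1$ is $O_P(1)$ and independent of $(S_t)_{t\ge1}$.

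Part (ii) includes a fixed parameter with a stationary start. It also allows coefficients that shrink with $n$, as in [9].

With probability tending to one,

$$N_k\ge c\sqrt n,\qquad |S^{(k)}|\le CN_k. \tag{2.1}$$

The first bound holds because $N_k^2/n\to\operatorname{Var}S_t^{(k)}\in(0,\infty]$. For the second, choose $M$ with $P(|S_t^{(k)}|\le M)>1/2$. Then eventually $N_k\ge\sqrt{n/2}\,(|\bar S^{(k)}|-M)$, so $\sqrt n|\bar S^{(k)}|\le CN_k$.

Define $N=\operatorname{diag}(N_1,\dots,N_m)$ and, for $h\ge1$,

$$\xi_l=\frac{S^{(l)}-\bar S^{(l)}\mathbf 1}{N_l},\qquad x_{lh}=F^{h-1}Ja_l,\qquad \Sigma=\sum_l\sum_{h\ge1}N_l^2x_{lh}x_{lh}^T,\qquad c_{lh}=N_l\Sigma^{-1/2}x_{lh}.$$

The matrix $(J,FJ,\dots,F^{p-1}J)$ is block triangular with identity diagonal blocks. Hence $\Sigma\ge cnI$ on the event (2.1). Also $\sum_{l,h}c_{lh}c_{lh}^T=I$.

Fix $k$ for the rest of this section. We study the regression of shock $k$ on a constant, the other shocks and the past. For $v=(v_0,(v_l)_{l\ne k},v_X)\in\mathbb R^{m+mp}$, put $v_{k0}=0$, $v_{l0}=v_l$ for $l\ne k$, and $v_{lh}=c_{lh}^Tv_X$ for $h\ge1$. The whitened design $Q$, with rows $q_t^T$, is defined by

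$$Qv=v_0n^{-1/2}\mathbf 1+{\sum}'\,v_{lh}L^h\xi_l, \tag{2.2}$$

where $\sum'$ runs over $1\le l\le m$, $h\ge0$, $(l,h)\ne(k,0)$.

Let $\gamma<1$ be any number exceeding the spectral radius of the limit of $F$, and let $[v]_l^2=\sum_{h\ge0}v_{lh}^2$. For large $n$,

$$|v|^2=v_0^2+\sum_l[v]_l^2,\qquad |v_{lh}|\le C\gamma^h[v]_l. \tag{2.3}$$

The inequality holds because, by the Cayley–Hamilton theorem, $(v_{lh})_{h\ge1}$ satisfies the stable scalar recursion given by the characteristic polynomial of $F$. In particular $|c_{lh}|\le C\gamma^h$ and $|q_t|\le C$, however badly conditioned $\Sigma$ is.

In place of moments we use random ordering. Let $\mathcal G$ be a $\sigma$-field, and let $\pi_1,\dots,\pi_m$ be independent uniform permutations, independent of $\mathcal G$. A random vector has *type $l$* if it equals $(\alpha_{\pi_l(t)})_{t\le n}$ for a $\mathcal G$-measurable $\alpha$. We work with any such structure in which each $S^{(l)}$ has type $l$. One is obtained by letting $\mathcal G$ be generated by the order statistics of the paths and breaking ties at random. Note that $N$, $\Sigma$ and the $c_{lh}$ are $\mathcal G$-measurable.

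**Lemma 2.1.** *Let $a$ have type $l$ and $b$ have type $j$. Suppose that $l\ne j$, or that $n$ does not divide $h$.*

*(a) If $a$ is centered, then $\mathbb E[\langle a,L^hb\rangle^2\mid\mathcal G]\le C|a|^2|b|^2/n$.*

*(b) If $a,b\ge0$, then $\mathbb E[\langle a,L^hb\rangle\mid\mathcal G]\le|a|_1|b|_1/(n-1)$.*

*Proof.* In (b), each $a_tb_{t-h}$ has conditional mean at most $|a|_1|b|_1/(n(n-1))$.

For (a), a uniformly permuted centered vector $a$ and a fixed vector $y$ satisfy

$$\mathbb E\langle a,y\rangle^2=|a|^2|y-\bar y\mathbf 1|^2/(n-1). \tag{2.4}$$

This settles the case $l\ne j$. If $l=j$, center $b$ as well and expand the square into the terms $a_sb_{s-h}a_tb_{t-h}$. At most $3n$ terms have a repeated index. By Cauchy–Schwarz, each of these has mean at most $|a|^2|b|^2/(n(n-1))$.

Every other term has mean $O(n^{-4})\sum a_{i_1}b_{i_2}a_{i_3}b_{i_4}$, the sum being over distinct indices. Inclusion–exclusion writes this sum as a combination of products of power sums. The power sums of degree one vanish, and the remaining products are at most $|a|^2|b|^2$ in absolute value. □

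We apply the lemma inside geometrically weighted sums. Terms with a lag of at least $n$ are exponentially small there, and we omit them without comment. For $a$ of type $k$ and $b_l$ of type $l$ we obtain

$$Q^TQ=I+O_P(n^{-1/2}), \tag{2.5}$$

$${\sum}'\gamma^h|\langle a,L^hb_l\rangle|=O_P(n^{-1/2})\,|a|\max_l|b_l|\quad\text{if $a$ is centered}, \tag{2.6}$$

$$\mathbb E\Big[\sum_t|a_t||q_t|^2\Bigm|\mathcal G\Big]\le C|a|_1/n. \tag{2.7}$$

For a constant $\nu_k\in(-1,1)$, we use the smoothed quantile loss

$$\rho_k(x)=\log\cosh x-\nu_kx,\qquad \psi_k(x)=\tanh x-\nu_k,\qquad\dot\psi(x)=\operatorname{sech}^2x.$$

The index $k$ is dropped when it is fixed, and functions act on vectors entrywise. Let $\mu_{k,n}$ solve $\sum_t\psi(S_t^{(k)}-\mu)=0$, and put

$$\varepsilon=S^{(k)}-\mu_{k,n}\mathbf 1,\qquad\omega=n^{-1}\sum_t\dot\psi(\varepsilon_t).$$

Then $\psi(\varepsilon)$ is bounded, centered and of type $k$. By monotonicity and the law of large numbers, $\mu_{k,n}$ converges to the root $\mu_k$ of $\mathbb E\psi(S_t^{(k)}-\mu)=0$, and $\omega$ has a positive limit. Call a coordinate of $v$ *light* if it is the intercept $v_0$, or a coordinate $v_l$ with $\operatorname{Var}S_t^{(l)}<\infty$.

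**Theorem 2.2.** *(a) Let $c_0=1-|\nu_k|$ and $K>0$. Uniformly over all $v$ and all $|\lambda-1|\le K/\sqrt n$,*

$$\sum_t\big\{\rho(\lambda\varepsilon_t+q_t^Tv)-\rho(\lambda\varepsilon_t)\big\}\ge\frac{c_0}2|v|-O_P(1).$$

*In particular, the minimizer $v^\circ$ of $\sum_t\rho(\varepsilon_t-q_t^Tv)$ is $O_P(1)$.*

*(b) Let $\varepsilon'=\varepsilon+e+u\xi_k+\zeta$, where $e$ has type $k$, $u$ is a random scalar, $|e|+|u|=O_P(1)$ and $|\zeta|=o_P(1)$. Let $Q'$ be a random matrix with $|Q'-Q|=o_P(1)$. Suppose that $z=(Q'-Q)^T\psi(\varepsilon)$ is $O_P(1)$, and is $o_P(1)$ outside the light coordinates. Then, in every coordinate except the intercept, the minimizer of $\sum_t\rho(\varepsilon'_t-(Q'v)_t)$ equals $v^\circ+z/\omega+o_P(1)$.*

By (2.5) and strict convexity, both minimizers are unique with probability tending to one. The proof is in the Appendix.

## 3 Application to the Structural VAR

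### 3.1 The Estimator

For a parameter $\theta'$, let $S_t(\theta')=A'^{-1}(Y_t-\Phi'X_t)$ be the implied shocks. There are three steps. If a step is undefined or leaves $\Theta$, it returns an arbitrary fixed element of $\Theta$. The proofs show that this has probability tending to zero.

**Step 1: a starting value.** Let $V_t=(Y_t^T,X_t^T)^T$. For an $m\times(m+mp)$ matrix $U$ with rows of unit length, put

$$\hat f_U(s,y)=\frac1n\sum_t\exp\big(is^TUV_t+iy^TX_t-|UV_t|^2-|X_t|^2\big),$$

$$\hat\Delta_U(s,y)=\hat f_U(s,y)\hat f_U(0,0)^m-\hat f_U(0,y)\prod_{k=1}^m\hat f_U(s_k\mathbf e_k,0).$$

Minimize $\int_{|(s,y)|\le1}|\hat\Delta_U|^2$ over $U$. Write a minimizer as $(W,-W\tilde\Phi)$ and set $\tilde\theta=(\tilde\Phi,[W^{-1}]_\Omega)$.

**Step 2: penalized sweeps.** Put $\tilde S_t=S_t(\tilde\theta)$ and start from $Z_t=\tilde S_t$. Let $R_{kt}$ consist of $Z_t$ without its $k$th entry, followed by $X_t$. A sweep first minimizes, for each $k$,

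$$\sum_t\rho_k\big(\tilde S_t^{(k)}-\beta_0-\beta^TR_{kt}\big)+\exp(n^2|\beta|^4)\quad\text{over }\beta_0\in\mathbb R,\ |\beta|\le n^{-1/4}. \tag{3.1}$$

It then replaces all the $Z_t^{(k)}$ simultaneously by the corresponding $\tilde S_t^{(k)}-\beta^TR_{kt}$. After $\lceil\log_2(2+\max_t|V_t|)\rceil$ sweeps, write $Z_t=W(Y_t-\check\Phi X_t)$ and set $\check\theta=(\check\Phi,[W^{-1}]_\Omega)$.

**Step 3: refitting.** We define a map $\mathcal R(\theta';Y)$ for any starting value $\theta'$. Let $S'_t=S_t(\theta')$, and compute $N'_k$ and $\mu'_{k,n}$ from $S'$. Put

$$\tau'_k=\frac{n\sum_t\psi_k(S_t'^{(k)}-\mu'_{k,n})\,S_t'^{(k)}}{N_k'^2\sum_t\dot\psi(S_t'^{(k)}-\mu'_{k,n})}.$$

For each $k$, minimize without penalty

$$\sum_t\rho_k\Big(S_t'^{(k)}-\beta_{k0}-\sum_{l\ne k}\beta_{kl}S_t'^{(l)}-\Gamma_kX_t\Big).$$

Let $\Gamma$ have rows $\Gamma_k$, and let $D$ be the matrix with zero diagonal that solves the $2\times2$ systems

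$$\beta_{kl}=D_{kl}+\tau'_k(N'_k/N'_l)^2D_{lk},\qquad k\ne l. \tag{3.2}$$

Set $\mathcal R(\theta';Y)=(\Phi'+A'\Gamma,\,[A'(I+D)]_\Omega)$. Our estimator is

$$\hat\theta=\mathcal R(\check\theta;Y),\qquad\hat S_t=S_t(\hat\theta).$$

Only Step 1 is non-convex, and it is carried out once. Step 2 attains the rate. It is iterated because a trace of an infinite-mean shock among the regressors can dominate the loss. Step 3 removes the dependence of the error on the starting value.

The systems (3.2) have determinants $1-\tau'_k\tau'_l$. The population counterpart of $\tau'_k$ is

$$\tau_k=\frac{\operatorname{Cov}\big(S_t^{(k)},\tanh(S_t^{(k)}-\mu_k)\big)}{\operatorname{Var}(S_t^{(k)})\,\mathbb E\operatorname{sech}^2(S_t^{(k)}-\mu_k)},$$

with $\tau_k=0$ if the variance is infinite.

**Lemma 3.1.** *For Lebesgue almost every $(\nu_1,\dots,\nu_m)$, we have $\tau_k\tau_l\ne1$ for all $k\ne l$.*

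*Proof.* We may assume that both variances are finite and that $T=S_t^{(k)}$ is not normal. As a function of $\mu_k$, $\tau_k$ is real analytic. Suppose it is constant. Clear the denominator, differentiate in $\mu_k$ and take Fourier transforms. The transform of $\operatorname{sech}^2$ has no zeros, so

$$\mathbb E[(T-\mathbb ET)e^{isT}]=is\,\tau_k\operatorname{Var}(T)\,\mathbb Ee^{isT}.$$

This forces $T$ to be normal. Hence, for each $\nu_l$, only countably many $\mu_k$ give $\tau_k\tau_l=1$. Since $\nu_k\mapsto\mu_k$ is a bijection, Fubini's theorem finishes the proof. □

From now on the $\nu_k$ are fixed and have this property. It suffices to draw them once, independently and uniformly from $(-1/2,1/2)$.

### 3.2 Rate of Convergence

We measure errors in the local coordinates

$$\operatorname{loc}(\theta')=\big((\Phi'-\Phi)\Sigma^{1/2},\ (A'-A)N\big).$$

A random parameter $\theta'$ is called *sharp* if $\operatorname{loc}(\theta')=O_P(1)$. The next two propositions are proved in the Appendix.

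**Proposition 3.2.** *(a) $\tilde\theta-\theta=O_P(n^{-1/2})$. (b) $\check\theta$ is sharp.*

**Proposition 3.3.** *There are non-random maps $T_n$, with $T_n(S)=O_P(1)$, that have the following property. Let $\theta^\dagger$ and $\theta'$ be sharp. Let $E$ be an $n\times m$ array with $|E|=O_P(1)$ whose $l$th column $E^{(l)}$ has type $l$. Generate $Y^\dagger$ from (1.1) with parameter $\theta^\dagger$, shocks $S+E$ and any initial value that is $O_P(1)$. Then*

$$\operatorname{loc}\big(\mathcal R(\theta';Y^\dagger)\big)-\operatorname{loc}(\theta^\dagger)=T_n(S)+o_P(1).$$

The leading term does not depend on $\theta^\dagger$, $\theta'$ or $E$. This will let us treat the data and its permuted versions together.

To pass from parameters to responses, note that $r_k(\theta')-r_k(\theta)$ solves the VAR recursion with coefficients $\Phi'$. Its input is $a'_k-a_k$ at time $0$ and $(\Phi'-\Phi)x_{kj}$ at time $j\ge1$. So if $\operatorname{loc}(\theta')=(P,M)$, then

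$$N_k\{r_k(\theta')-r_k(\theta)\}_h=\Psi'_hM\mathbf e_k+\sum_{j=1}^h\Psi'_{h-j}Pc_{kj}. \tag{3.3}$$

Let $\mathcal L_k(P,M)$ be the sequence on the right with $\Psi$ in place of $\Psi'$. The linear map $\mathcal L_k$ is random only through $N$. Using (2.3) with a slightly smaller $\gamma$, we get $|\mathcal L_k(P,M)_h|\le C\gamma^h|(P,M)|$. For sharp $\theta'$, (3.3) is likewise $O_P(1)\gamma^h$ uniformly in $h$. Since $\theta'-\theta\to0$ in probability,

$$N_k\{r_k(\theta')-r_k(\theta)\}=\mathcal L_k\operatorname{loc}(\theta')+o_P(1)\quad\text{in }\ell^1. \tag{3.4}$$

**Theorem 3.4.** *Under Assumption A, $\hat\theta$ is sharp. Moreover, for every $k$,*

$$N_k\|r_k(\hat\theta)-r_k(\theta)\|_1=O_P(1),\qquad\text{and}\qquad\sum_{t=1}^n|\hat S_t-S_t|^2=O_P(1).$$

*Proof.* Apply Proposition 3.3 with $\theta^\dagger=\theta$, $E=0$ and $\theta'=\check\theta$. This gives sharpness, and (3.4) gives the first bound. Next,

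$$\hat S_t-S_t=\hat A^{-1}\big\{(A-\hat A)N\cdot N^{-1}S_t+(\Phi-\hat\Phi)\Sigma^{1/2}\cdot\Sigma^{-1/2}X_t\big\}.$$

The sums $\sum_t|N^{-1}S_t|^2$ and $\sum_t|\Sigma^{-1/2}X_t|^2$ are $O_P(1)$ by (2.1) and Lemma A.1. □

In particular $\hat N_k/N_k\to1$ in probability, where $\hat N_k$ is computed from $\hat S$.

### 3.3 Confidence Intervals

Fix $k$ and a non-empty set $\mathcal I$ of pairs $(h,i)$, where $h$ is a horizon and $i$ is a variable. Write $\|x\|_{\mathcal I}=\sup_{(h,i)\in\mathcal I}|x_{h,i}|$. A single pair gives an interval, and an infinite set gives a band over infinitely many horizons.

Fix integers $1\le j\le B$. For $b=1,\dots,B$, permute the $m$ columns of $\hat S$ independently and uniformly. Generate $Y^{*b}$ from (1.1) using these shocks, the parameter $\hat\theta$ and the observed initial value. Put $\theta^{*b}=\mathcal R(\hat\theta;Y^{*b})$, which takes $m$ convex regressions. Let $\hat w$ be the $j$th smallest of the numbers $\|r_k(\theta^{*b})-r_k(\hat\theta)\|_{\mathcal I}$. The band is $r_k(\hat\theta)\pm\hat w$.

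Call $(h,i)$ *regular* if there is an $l\ne k$ such that $S_t^{(l)}$ has finite Fisher information $I_l$ for location and, at $\theta_\infty$,

$$d_{hi}:=\mathbf e_i^T\Psi_h(a_l-A_{kl}a_k)\ne0. \tag{3.5}$$

If all shocks have finite Fisher information, as Student and stable laws do, this says only that row $i$ of $\Psi_h$ is not a multiple of $\mathbf e_k^T$. It excludes, for example, the response fixed by the normalization $A_{kk}=1$.

For such an $l$, let $p_\vartheta$ be the conditional density of $S^{(l)}+\vartheta S^{(k)}$ given the paths other than $S^{(l)}$. Its Fisher information in $\vartheta$ is $I_l|S^{(k)}|^2$, so by Cauchy–Schwarz

$$\int|\partial_\vartheta p_\vartheta|\le\sqrt{I_l}\,|S^{(k)}|. \tag{3.6}$$

The following is our main result.

**Theorem 3.5.** *Under Assumption A, let $\mathrm{err}=\|r_k(\hat\theta)-r_k(\theta)\|_{\mathcal I}$.*

*(a) $\hat w=O_P(1/N_k)$.*

*(b) For every $\eta>0$,*

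$$\limsup_nP\big(\mathrm{err}\le\hat w-\eta/\hat N_k\big)\le\frac j{B+1}\le\liminf_nP\big(\mathrm{err}\le\hat w+\eta/\hat N_k\big).$$

*(c) If every pair in $\mathcal I$ is regular, then $P(\mathrm{err}\le\hat w)\to j/(B+1)$.*

*Proof.* Let $S^{*b}$ be the array of true shocks rearranged by the permutations of replicate $b$, and let $S^{*0}=S$. Given the order statistics of the columns, $S^{*0},\dots,S^{*B}$ are i.i.d. They have the same law as $S$ and share the same $N$, $\Sigma$ and $\mathcal L_k$. Hence the variables

$$t_b=\|\mathcal L_kT_n(S^{*b})\|_{\mathcal I},\qquad0\le b\le B,$$

are exchangeable and $O_P(1)$.

For $b\ge1$, apply Proposition 3.3 to $S^{*b}$, with $\mathcal G$ generated by the original sample and $\theta^\dagger=\theta'=\hat\theta$. Take $E$ to be the rearranged array $\hat S-S$. Its columns have the required types, and $|E|=O_P(1)$ by Theorem 3.4. Together with (3.4), and the same argument for the original sample, this gives

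$$N_k\|r_k(\theta^{*b})-r_k(\hat\theta)\|_{\mathcal I}=t_b+o_P(1),\qquad N_k\,\mathrm{err}=t_0+o_P(1).$$

Let $t_{(j)}$ be the $j$th smallest of $t_1,\dots,t_B$. By exchangeability, $P(t_0<t_{(j)})\le j/(B+1)\le P(t_0\le t_{(j)})$. This proves (a) and (b).

For (c), it suffices to show that no subsequential limit of $(t_0,t_1)$ gives positive probability to a tie. For an array $s$, let $Y(s)$ be generated with parameter $\theta$, shocks $s$ and initial value zero, and define

$$\Xi(s)=N_k(s)\big\{r_k(\mathcal R(\theta;Y(s)))-r_k(\theta)\big\}.$$

By Proposition 3.3, $\Xi(S^{*b})=\mathcal L_kT_n(S^{*b})+o_P(1)$. The geometric bound on $\mathcal L_k$ gives tightness in $\ell^1$. Pass to a subsequence along which $(\Xi(S),\Xi(S^{*1}))$ converges in law to $(\Xi^0,\Xi^1)$.

Fix $(h,i)\in\mathcal I$ and $l$ as in (3.5). Let $S^\delta$ be $S$ with $S^{(l)}$ replaced by $S^{(l)}+\delta S^{(k)}/N_k$. We make three observations.

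First, by (3.6) and (2.1), the laws of $S^\delta$ and $S$ are within $C|\delta|+o(1)$ in total variation.

Second, put $\lambda=1+\delta A_{kl}/N_k$. The series $Y(S^\delta)$ is also generated by the sharp parameter whose $k$th column is $(a_k+\delta a_l/N_k)/\lambda$, using the shocks $S$ with $S^{(k)}$ multiplied by $\lambda$. This change of shocks has type $k$ and bounded norm. So Proposition 3.3 gives

$$\Xi(S^\delta)_{h,i}=\Xi(S)_{h,i}+\delta d_{hi}+o_P(1).$$

Third, the rearranged array $(S^\delta)^{*1}$ differs from $S^{*1}$ only in column $l$, by a vector of type $l$ and bounded norm. So Proposition 3.3 gives $\Xi((S^\delta)^{*1})=\Xi(S^{*1})+o_P(1)$.

Total variation is lower semicontinuous under weak convergence. Therefore the laws of $(\Xi^0_{h,i}+\delta d_{hi},\Xi^1)$ and $(\Xi^0_{h,i},\Xi^1)$ are within $C|\delta|$. If $\Xi^0_{h,i}\pm\|\Xi^1\|_{\mathcal I}$ had an atom at zero, it would have an atom of at least half that mass at every nearby point, which is impossible. The set $\mathcal I$ is countable and the supremum defining $\|\Xi^0\|_{\mathcal I}$ is attained. Hence $P(\|\Xi^0\|_{\mathcal I}=\|\Xi^1\|_{\mathcal I})=0$. □

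### 3.4 Optimality of the Rate

Fix $\theta\in\Theta$, a regular pair $(h,i)$ and $l$ as in (3.5). Consider the one-parameter model

$$Y_t=\Phi X_t+AS_t+\vartheta a_lS_t^{(k)},\qquad X_1=0,\qquad|\vartheta|\le\vartheta_0,$$

in which $\theta$ and the law of $S_t$ are known. For small $\vartheta_0$, it satisfies Assumption A once shock $k$ is multiplied by $1+\vartheta A_{kl}$. The response at $(h,i)$ is

$$g(\vartheta)=\mathbf e_i^T\Psi_h(a_k+\vartheta a_l)/(1+\vartheta A_{kl}).$$

**Theorem 3.6.** *For small $\vartheta_0$ there is a constant $C$ such that, for every sequence of estimators $\hat g$ and every $\eta>0$,*

$$\limsup_n\frac1{2\vartheta_0}\int_{-\vartheta_0}^{\vartheta_0}P_\vartheta\big(|\hat g-g(\vartheta)|\le\eta/N_k\big)\,d\vartheta\le C\eta.$$

*Proof.* Condition on the paths other than $S^{(l)}$. The data are then a function, not depending on $\vartheta$, of $y=S^{(l)}+\vartheta S^{(k)}$. The derivative of $g$ at zero is $d_{hi}\ne0$. So for each $y$, the set of $\vartheta$ with $|\hat g-g(\vartheta)|\le\eta/N_k$ has length at most $C\eta/N_k$. Also,

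$$\sup_\vartheta p_\vartheta(y)\le\frac1{2\vartheta_0}\int p_\vartheta(y)\,d\vartheta+\int|\partial_\vartheta p_\vartheta(y)|\,d\vartheta.$$

By (3.6), the averaged conditional probability is at most

$$\frac{C\eta}{N_k}\Big(\frac1{2\vartheta_0}+\sqrt{I_l}\,|S^{(k)}|\Big).$$

Now use (2.1). □

Taking $\hat g$ to be the midpoint of an interval shows that intervals of length $o_P(1/N_k)$ have average coverage tending to zero. The orders in Theorems 3.4 and 3.5 are therefore optimal. We make no claim about optimal constants.

## A Appendix: Proofs

***Proof of Theorem 2.2 (a).*** Fix $\epsilon>0$. We first work on a sphere $|v|=R$. Constants $M$, $\delta\in(0,1)$ and $R\ge1/\delta$ will be chosen in that order, and $C$ depends on none of them.

Split $\xi_l=\xi_l^b+\xi_l^s$, where $\xi_l^b$ keeps the entries of absolute value greater than $\delta$. There are at most $\delta^{-2}$ of these. Correspondingly write $Qv=u^b+u^s$ in (2.2), putting the intercept in $u^s$. By (2.3), $|u_t^b|\le CRw_t$ and $|u_t^s|\le CRy_t$, where

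$$w_t={\sum}'\gamma^h1\{|\xi_{l,t-h}|>\delta\}\le C,\qquad y_t=n^{-1/2}+{\sum}'\gamma^h|\xi^s_{l,t-h}|.$$

For large $n$ we have $y_t\le C\delta$.

*The small entries.* Since $|\xi_l^b|_1\le1/\delta$, the vector $\xi_l^s$ is within $n^{-1/2}/\delta$ of its centered version. Lemma 2.1(a) and (2.3) therefore give, uniformly on the sphere,

$$|u^s|^2=v_0^2+\sum_l|\xi_l^s|^2[v]_l^2+o_P(1),\qquad|\langle\psi(\varepsilon),u^s\rangle|\le\Pi\sum_l|\xi_l^s|[v]_l,$$

for a random variable $\Pi$ with $\mathbb E\Pi\le C$. As $x\dot\psi(x)$ is bounded, we also have $|\psi(\lambda\varepsilon)-\psi(\varepsilon)|\le CK$. So there is a constant $K_1=K_1(\epsilon,K)$ such that, with probability at least $1-\epsilon$,

$$|\langle\psi(\lambda\varepsilon),u^s\rangle|\le K_1|u^s|+o_P(1).$$

Put $\eta=c_0/(8K_1+8)$. By Lemma 2.1(b),

$$\mathbb E\Big[\sum_ty_t^21\{|\varepsilon_t|>M\}\Bigm|\mathcal G\Big]\le\frac Cn\#\{t:|\varepsilon_t|>M\}.$$

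We can therefore choose $M$, independently of $\delta$ and $R$, so that with probability at least $1-\epsilon-o(1)$ the restriction of $u^s$ to $\{t:|\varepsilon_t|>M\}$ has norm at most $\eta R$ on the whole sphere. Let $x$ be the norm of the remaining part, so that $|u^s|\le x+\eta R$.

The remainder $\rho(a+u)-\rho(a)-\psi(a)u$ is non-negative, and for $|a|\le2M$ it is at least a positive multiple of $\min(u^2,|u|)$. Since $|u_t^s|\le C\delta R$ and $\delta R\ge1$, there is $c_M>0$ such that

$$\begin{aligned}\sum_t\{\rho(\lambda\varepsilon_t+u_t^s)-\rho(\lambda\varepsilon_t)\}&\ge|u^s|+\frac{c_Mx^2}{\delta R}-(K_1+1)(x+\eta R)-o_P(1)\\&\ge|u^s|-\frac{c_0R}8-\frac{(K_1+1)^2\delta R}{4c_M}-o_P(1).\end{aligned} \tag{A.1}$$

Choose $\delta$ so that the last fraction is at most $c_0R/8$.

*The big entries.* The loss is 2-Lipschitz and satisfies $c_0|a|-\log2\le\rho(a)\le2|a|$. Hence

$$\rho(a+u)-\rho(a)\ge c_0|u|-3\min(|u|,1+|a|).$$

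Put $g_t=\min\{1,(1+|\varepsilon_t|)/R\}$. Using $\min(a,b)\le\sqrt{ab}$, we get

$$\sum_t\{\rho(\lambda\varepsilon_t+u_t^s+u_t^b)-\rho(\lambda\varepsilon_t+u_t^s)\}\ge c_0|u^b|-CR\sum_t\big(\sqrt{w_tg_t}+\sqrt{w_ty_t}\big). \tag{A.2}$$

Bound $\sqrt{w_t}$ and $\sqrt{y_t}$ by the sums of the square roots of their terms, and apply Lemma 2.1(b). Products with the same $(l,h)$ vanish because $\xi_l^b$ and $\xi_l^s$ have disjoint supports. Since $\sum_t|\xi_{l,t}|^{1/2}\le n^{3/4}$,

$$\mathbb E\Big[\sum_t\big(\sqrt{w_tg_t}+\sqrt{w_ty_t}\big)\Bigm|\mathcal G\Big]\le C\delta^{-2}\Big(\frac1n\sum_t\sqrt{g_t}+n^{-1/4}\Big).$$

The right side converges to a constant that tends to zero as $R\to\infty$. Choose $R$ so that the subtracted term in (A.2) is at most $c_0R/8$ with probability at least $1-\epsilon-o(1)$.

By (2.5), $|u^s|+|u^b|\ge R-o_P(1)$. Adding (A.1) and (A.2) shows that, with probability at least $1-3\epsilon-o(1)$, the sum in the theorem is at least $c_0R/2$ on the sphere. Convexity extends this to the bound $c_0|v|/2$ for $|v|\ge R$. For $|v|\le R$, the sum is at least $-R|Q^T\psi(\lambda\varepsilon)|$, which is $O_P(1)$ uniformly in $\lambda$ by (2.5) and (2.6). □

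***Proof of Theorem 2.2 (b).*** Put $\Lambda(v)=Q^T\psi(\varepsilon-Qv)$ and $\Lambda'(v)=Q'^T\psi(\varepsilon'-Q'v)$. All remainders below are uniform over bounded sets of $v$ and $w$.

*Perturbation.* Let $f=e+u\xi_k$. Since $\psi$ is Lipschitz, $|\psi(\varepsilon'-Q'v)-\psi(\varepsilon)|=O_P(1)$. Therefore

$$\Lambda'(v)=Q^T\psi(\varepsilon+f-Qv)+z+o_P(1).$$

The second derivative of $\psi$ is bounded, so

$$\big|Q^T\psi(\varepsilon+f-Qv)-\Lambda(v)-Q^T\{\psi(\varepsilon+f)-\psi(\varepsilon)\}\big|\le C|v|\sum_t|f_t||q_t|^2.$$

This is $O_P(n^{-1/2})$ by (2.7), applied to $e$ and to $\xi_k$.

For non-random $u$, the vector $\psi(\varepsilon+f)-\psi(\varepsilon)$ has type $k$ and norm $O_P(1)$. The columns of $Q$ other than the intercept are centered, so by (2.6) its inner products with them are $o_P(1)$. These inner products are Lipschitz in $u$, so the same holds for random $u=O_P(1)$. Thus

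$$\Lambda'(v)=\Lambda(v)+z'+o_P(1), \tag{A.3}$$

where $z'=O_P(1)$ is supported on the light coordinates and equals $z+o_P(1)$ outside the intercept.

*Shifts in light coordinates.* Let $w$ be supported on the light coordinates. Finite variance gives $\max_t|\xi_{l,t}|=o_P(1)$ for each light $l$, so $\max_t|q_t^Tw|=o_P(1)$. Consequently

$$\Lambda(v+w)-\Lambda(v)=-\sum_t\dot\psi(\varepsilon_t)q_tq_t^Tw+o_P(1).$$

The vector $a=\dot\psi(\varepsilon)-\omega\mathbf 1$ is bounded, centered and of type $k$. We claim that $\sum_ta_tq_tq_t^Tw=o_P(1)$. Entries involving the intercept are covered by (2.6). The other entries are geometrically weighted sums of the terms $\sum_ta_t\xi_{l,t}\xi_{j,t-h}$, with $l\ne k$ light. If $j\ne k$, applying (2.4) to $\pi_k$ bounds the conditional second moment of such a term by $C\max_t\xi_{l,t}^2$. If $j=k$, applying (2.4) to $\pi_l$ bounds it by $C/n$. This proves the claim, and with (2.5),

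$$\Lambda(v+w)=\Lambda(v)-\omega w+o_P(1). \tag{A.4}$$

*Location of the minimizer.* By (A.3) and (A.4), $\Lambda'(v+z'/\omega)=\Lambda(v)+o_P(1)$. By (2.7), for large $M$ we have $\sum_{|\varepsilon_t|>M}|q_t|^2\le1/2$ with probability at least $1-\epsilon-o(1)$. Since $|q_t|\le C$, on any fixed ball we then have

$$-\nabla\Lambda(v)=\sum_t\dot\psi(\varepsilon_t-q_t^Tv)q_tq_t^T\ge cI.$$

Recall that $\Lambda(v^\circ)=0$ and $v^\circ=O_P(1)$. So for every $\eta>0$, with probability tending to one,

$$\langle\Lambda'(v+z'/\omega),v-v^\circ\rangle<0\quad\text{whenever }|v-v^\circ|=\eta.$$

As $-\Lambda'$ is the gradient of the perturbed convex objective, its minimizer lies within $\eta$ of $v^\circ+z'/\omega$. □

The next lemma relates the actual lagged variables to the last $mp$ columns of $Q$, which we denote by $Q_X$.

**Lemma A.1.** *Let $Y^\dagger$ be as in Proposition 3.3, with lag vectors $X_t^\dagger$. There is a vector $b_0=O_P(n^{-1/2})$ such that the matrix $Q'_X$ with rows $(\Sigma^{-1/2}X_t^\dagger-b_0)^T$ satisfies, for every $k$,*

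$$|Q'_X-Q_X|+|(Q'_X-Q_X)^T\psi(\varepsilon)|=O_P(n^{-1/2}).$$

*If $\theta^\dagger=\theta$ and $E=0$, then also $|Q'_X-Q_X|_1=O_P(n^{-1/2})$.*

*Proof.* Define $x_{lh}^\dagger$ from $\theta^\dagger$, and put $c_{lh}^\dagger=N_l\Sigma^{-1/2}x_{lh}^\dagger$. The vector $x_{lh}^\dagger$ stacks the responses at horizons $h-1,\dots,h-p$. So (3.3) and $\Sigma\ge cnI$ give $|c_{lh}^\dagger-c_{lh}|\le O_P(n^{-1/2})\gamma^h$ uniformly in $h$.

With indices modulo $n$, let

$$X_t^\circ=\sum_l\sum_{h\ge1}x_{lh}^\dagger(S^{(l)}+E^{(l)})_{t-h}.$$

This solves the same recursion as $X_t^\dagger$, so $X_t^\dagger-X_t^\circ=(F^\dagger)^{t-1}(X_1^\dagger-X_1^\circ)$. The sum $\sum_{h\le n}\gamma^h|S_{n+1-h}|$ has the law of a partial sum of $\sum_h\gamma^h|S_h|$, which converges by the logarithmic moment condition. Hence $X_1^\circ=O_P(1)$, and

$$\Sigma^{-1/2}X_t^\dagger=b_0+\sum_l\sum_{h\ge1}c_{lh}^\dagger\big(\xi_l+E^{(l)}/N_l\big)_{t-h}+b_t,\qquad\sum_{t\ge1}|b_t|=O_P(n^{-1/2}).$$

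Here $b_0=\sum_{l,h}c_{lh}^\dagger\bar S^{(l)}/N_l=O_P(n^{-1/2})$ by (2.1). The assertions now follow from (2.1), (2.6) and the boundedness of $\psi$. □

***Proof of Proposition 3.2 (a).*** Extend the shocks to all $t\in\mathbb Z$, and let $V_t^\infty$ be the stationary solution with parameter $\theta_\infty$. The stationary solution is almost surely continuous in the parameter, and initial values are forgotten geometrically. So $n^{-1}\sum_t\min(1,|V_t-V_t^\infty|)\to0$ in probability. By the ergodic theorem, the empirical law of the $V_t$ converges weakly, in probability, to the law of $V_1^\infty$.

Weak convergence is uniform over uniformly bounded equicontinuous classes of functions [17]. Thus $\hat f_U$ and $\hat\Delta_U$ converge to their population versions $f_U$ and $\Delta_U$, uniformly in $U$ and $|(s,y)|\le1$. The same holds for first derivatives in $U$ near any point whose left $m\times m$ block is invertible, because there $|UV_t|^2+|X_t|^2\ge c|V_t|^2$.

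*Identification.* In the population calculations, $(S,X)$ denotes the shock and lag vector at one time point of the limiting stationary model. Write $Z=UV^\infty=GS+HX$.

Suppose $\Delta_U$ vanishes on the unit ball. By analyticity it vanishes everywhere. Then $Z^{(1)},\dots,Z^{(m)},X$ are independent under the law reweighted by $e^{-|Z|^2-|X|^2}$. This weight is a positive product, so they are independent under the original law too.

It follows that $\mathbb E[e^{is^TZ}\mid X]=e^{is^THX}\mathbb Ee^{is^TGS}$ is non-random. Taking $s$ small shows that $HX$ is constant. Since $(J,\dots,F^{p-1}J)$ is invertible and the shocks are non-degenerate, $X$ lies in no hyperplane. Hence $H=0$.

The rows of $G$ are then non-zero, so the components of $GS$ are independent and non-degenerate. They satisfy no linear relation, so $G$ is invertible. We now use the ICA identifiability theorem, a consequence of the Darmois–Skitovich theorem that needs no moments ([6], [9, Lemma 2]). It states that, under Assumption A(i), an invertible $G$ for which $GS$ has independent components is a rescaled permutation matrix.

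The criterion is invariant under signed permutations of rows. So we may assume that its minimizer $\tilde U$ satisfies $\tilde U-U_n\to0$ in probability, where $U_n$ is $A^{-1}(I,-\Phi)$ with normalized rows.

*The derivative is injective.* Rescaling rows preserves independence. It therefore suffices to absorb the row scales into $S$ and consider directions $Z=S+\epsilon(gS+HX)$, where $g$ has zero diagonal. Near the origin define

$$\chi_k(s)=\mathbb E\exp\big(isS^{(k)}-(S^{(k)})^2\big),\qquad M_k=-i(\log\chi_k)',\qquad\sigma_k=-(\log\chi_k)''.$$

Define $M_X(y)=-i\nabla\log\mathbb E\exp(iy^TX-|X|^2)$ similarly. Then $\sigma_k(0)>0$, and the Jacobian of $M_X$ at zero is invertible.

If $\sigma_k$ is constant, then $S^{(k)}$ has a density proportional to $\exp\{x^2-(x-\mu)^2/(2\sigma_k)\}$. In that case $S^{(k)}$ is normal and $\sigma_k<1/2$. In particular, $\sigma_k$ is never identically $1/2$.

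Differentiating at $\epsilon=0$ gives

$$\partial_\epsilon\log f=\sum_k\big(is_k-2M_k(s_k)\big)\Big(\sum_{l\ne k}g_{kl}M_l(s_l)+H_kM_X(y)\Big),$$

where $H_k$ is row $k$ of $H$. If $\partial_\epsilon\Delta=0$, this is a sum of functions of $s_1,\dots,s_m,y$ separately, so its mixed derivatives vanish. The derivative in $(s_k,y)$ gives $H_k=0$. The derivative in $(s_k,s_l)$ gives

$$g_{kl}\big(1/\sigma_k(s_k)-2\big)+g_{lk}\big(1/\sigma_l(s_l)-2\big)=0.$$

At least one bracket is non-constant and neither vanishes identically. Hence $g_{kl}=g_{lk}=0$.

*The rate.* By injectivity and the uniform convergence of derivatives, with probability tending to one,

$$c|\tilde U-U_n|\le\|\hat\Delta_{\tilde U}-\hat\Delta_{U_n}\|_{L^2}\le2\|\hat\Delta_{U_n}\|_{L^2}.$$

In $\hat f_{U_n}(s,y)$, replace the factor $\exp(is^TU_nV_t-|U_nV_t|^2)$, which depends only on $S_t$, by its expectation. The error is an average of bounded martingale differences. The resulting function is a product of functions of $s_1,\dots,s_m,y$, so the expression defining $\hat\Delta$ vanishes for it. Therefore $\mathbb E|\hat\Delta_{U_n}(s,y)|^2\le C/n$. This gives $\tilde U-U_n=O_P(n^{-1/2})$, and the map from $U$ to $\theta$ is locally smooth. □

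***Proof of Proposition 3.2 (b).*** Write $\tilde S_t=\tilde GS_t+\tilde HX_t$ and fix $\epsilon>0$. For a suitable $K$, there is an event of probability at least $1-\epsilon-o(1)$ on which (2.1) holds and

$$|(\tilde G-I,\tilde H)|\le K/\sqrt n,\qquad n^{-1}\sum_t\log(1+|S_t|)\le K.$$

We may also require that, for all $k$, Theorem 2.2(a) holds on this event for $|\lambda-1|\le2K/\sqrt n$, with a constant in place of $O_P(1)$. By the last part of Lemma A.1, we may use the actual lag block $Q'_X$ there, at the cost of replacing $c_0/2$ by $c_0/4$. The rest of the argument is deterministic. Its constants depend on $\epsilon$, but not on $n$ or on the number of sweeps.

Write the current iterate as $Z_t=GS_t+HX_t$. Let $\beta_k$ be the coefficient vector that produced its $k$th row, with $\beta_k=0$ at the start. By induction over the sweeps, for large $n$,

$$|(G-I,H)|\le C\big(n^{-1/2}+\max_k|\beta_k|\big)\le Cn^{-1/4}. \tag{A.5}$$

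Define

$$\mathcal E=\max_k\Big\{|(N_lG_{kl})_{l\ne k}|+|H_k\Sigma^{1/2}|+\exp(n^2|\beta_k|^4)\Big\}\ge1.$$

A superscript $+$ denotes a value after one more sweep. We show that

$$\mathcal E^+\le\max(C,\mathcal E/2). \tag{A.6}$$

Fix $k$. Let $R_{kt}^0$ be $R_{kt}$ with $S_t$ in place of $Z_t$. Then $R_{kt}=PR_{kt}^0+gS_t^{(k)}$, where $P=I+O(n^{-1/4})$ and $g$ is $(G_{lk})_{l\ne k}$ padded with zeros. Hence there is a vector $\beta^\circ$, with $|\beta^\circ|\le2K/\sqrt n$, such that

$$\tilde S_t^{(k)}-\beta^{\circ T}R_{kt}=\lambda S_t^{(k)},\qquad|\lambda-1|\le2K/\sqrt n.$$

With intercept $\lambda\mu_{k,n}$, this point is feasible in (3.1). Its residual is $\lambda\varepsilon$ and its penalty is bounded.

At the minimizer, the coefficient of $S^{(k)}$ in the residual is $\lambda-(\beta_k^+-\beta^\circ)^Tg$. Resetting this coefficient to $\lambda$ changes the loss by at most $2|S^{(k)}|_1|\beta_k^+-\beta^\circ||g|$. The residual then has the form in Theorem 2.2(a), with $v_l=N_lG_{kl}^+$ and $v_X^T=H_k^+\Sigma^{1/2}$. Comparing the two objective values, and taking the $k$ that attains $\mathcal E^+$, we find

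$$\mathcal E^+\le C+C\,|S^{(k)}|_1\,|\beta_k^+-\beta^\circ|\,|g|. \tag{A.7}$$

Let $\ell(x)=1+(\log x)^{1/4}$. The definition of $\mathcal E$ and (A.5) give

$$|\beta_k^+-\beta^\circ|\le\frac{C\ell(\mathcal E^+)}{\sqrt n},\qquad|g|\le C\min\Big\{\frac{\mathcal E}{N_k},\frac{\ell(\mathcal E)}{\sqrt n}\Big\}.$$

For every $M\ge1$, at most $Kn/\log(1+M)$ entries of $S^{(k)}$ exceed $M$ in absolute value. By Cauchy–Schwarz and (2.1),

$$|S^{(k)}|_1\le nM+\frac{C\sqrt n\,N_k}{\sqrt{\log(1+M)}}.$$

Suppose that $x:=2\mathcal E^+\ge\mathcal E$, and take $M=\sqrt x$. Then (A.7) becomes

$$x\le C+C\sqrt x\,\ell(x)^2+\frac{Cx\,\ell(x)}{\sqrt{\log(1+\sqrt x)}}.$$

The right side is $o(x)$ as $x\to\infty$, so $x$ is bounded. This proves (A.6).

At the start, $\mathcal E\le1+Cn^{-1/2}\max_lN_l\le C(1+\max_t|V_t|)$. So after the prescribed number of sweeps $\mathcal E\le C$. Then $G\mathbf e_k=G_{kk}\mathbf e_k+O(1/N_k)$, and therefore $G_{kk}G^{-1}\mathbf e_k=\mathbf e_k+O(1/N_k)$. Since $W^{-1}=AG^{-1}$, normalizing its columns gives $\check a_k=a_k+O(1/N_k)$. Finally, $(\Phi-\check\Phi)\Sigma^{1/2}=AG^{-1}H\Sigma^{1/2}$ is bounded. □

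***Proof of Proposition 3.3.*** The shocks implied by $\theta'$ in the data $Y^\dagger$ are

$$S'_t=G(S_t+E_t)+HX_t^\dagger,\qquad G=A'^{-1}A^\dagger,\qquad H=A'^{-1}(\Phi^\dagger-\Phi').$$

By sharpness, $u=(G-I)N$ and $\bar H=H\Sigma^{1/2}$ are $O_P(1)$. Up to an additive constant vector,

$$S'^{(l)}=N_l\xi_l+E^{(l)}+\sum_ju_{lj}\big(\xi_j+E^{(j)}/N_j\big)+Q'_X\bar H_l^T. \tag{A.8}$$

*The regressions.* Fix $k$. Let $Q'$ consist of the column $n^{-1/2}\mathbf 1$, the right sides of (A.8) divided by $N_l$ for $l\ne k$, and the block $Q'_X$. This reparametrizes the design of the $k$th regression in Step 3. By (2.1) and Lemma A.1, $|Q'-Q|=o_P(1)$.

Consider $z=(Q'-Q)^T\psi(\varepsilon)$. Its lag block is $o_P(1)$ by Lemma A.1. For $l\ne k$, every term in (A.8) after the first, except $u_{lk}\xi_k$, has an $O_P(1)$ inner product with $\psi(\varepsilon)$. This follows from (2.6) and Lemma A.1, and from Cauchy–Schwarz for the terms $E^{(j)}/N_j$. Hence

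$$z_l/\omega=\kappa_{kl}u_{lk}+o_P(1),\qquad\kappa_{kl}:=\frac{\langle\psi(\varepsilon),\xi_k\rangle}{\omega N_l}=O_P\Big(\frac{\sqrt n}{N_l}\Big).$$

So $z=O_P(1)$, and $z_l=o_P(1)$ when shock $l$ has infinite variance.

By (A.8), the response $S'^{(k)}$ equals, up to a constant,

$$\varepsilon+E^{(k)}+u_{kk}\xi_k+Q'v^1+\zeta,\qquad v^1=\big(0,(u_{kl})_{l\ne k},\bar H_k^T\big),\qquad|\zeta|=o_P(1).$$

Theorem 2.2(b) now applies. Let $v_{kl}^\circ$ be coordinate $l$ of $v^\circ$ in the $k$th regression, and let $V^\circ$ be the matrix whose $k$th row is the lag block of that vector. Then

$$N_l\beta_{kl}=u_{kl}+\kappa_{kl}u_{lk}+v_{kl}^\circ+o_P(1),\qquad\Gamma\Sigma^{1/2}=\bar H+V^\circ+o_P(1). \tag{A.9}$$

*The correction.* Equation (3.2) can be written

$$N'_l\beta_{kl}=N'_lD_{kl}+\kappa'_{kl}N'_kD_{lk},$$

where $\kappa'_{kl}=\tau'_kN'_k/N'_l$ is $\kappa_{kl}$ computed from $S'$. These quantities do not change when constants are added to the paths. By (A.8), after removing such constants, $|S'-S|=O_P(1)$. It follows that $N'_l/N_l-1$, $|\xi'_k-\xi_k|$, $\mu'_{k,n}-\mu_{k,n}$, the change in $\omega$, and the norm of the change in $n^{-1/2}\psi(\varepsilon)$ are all $o_P(1)$. Thus $\kappa'_{kl}=\kappa_{kl}+o_P(1)$.

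Moreover, $\kappa_{kl}\kappa_{lk}\to\tau_k\tau_l\ne1$ in probability. If both variances are finite, this is the law of large numbers. Otherwise one factor is $o_P(1)$ and the other is $O_P(1)$. Solving the systems and using (A.9) gives

$$N_lD_{kl}=u_{kl}+D_{kl}^\circ+o_P(1),\qquad D_{kl}^\circ:=\frac{v_{kl}^\circ-\kappa_{kl}v_{lk}^\circ}{1-\kappa_{kl}\kappa_{lk}}\quad(k\ne l).$$

Put $D_{kk}^\circ=0$. Since $A'G=A^\dagger$,

$$A'(I+D)\mathbf e_k=a_k^\dagger+N_k^{-1}\big\{AD^\circ\mathbf e_k-u_{kk}a_k+o_P(1)\big\}.$$

Dividing this column by its $k$th entry removes the term in $u_{kk}$. So the refitted parameter $(\Phi'',A'')=\mathcal R(\theta';Y^\dagger)$ satisfies

$$N_k(a''_k-a_k^\dagger)=(I-a_k\mathbf e_k^T)AD^\circ\mathbf e_k+o_P(1),$$

$$(\Phi''-\Phi^\dagger)\Sigma^{1/2}=A'(\Gamma-H)\Sigma^{1/2}=AV^\circ+o_P(1).$$

The leading terms on the right depend only on the array $S$ and on the non-random quantities $\theta$ and $\nu_1,\dots,\nu_m$. They define $T_n(S)$, which is $O_P(1)$ by Theorem 2.2(a). □
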